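# The Price of Marginals: Optimal Large-Batch Bayesian Optimization by Constant-Temperature Boltzmann Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling a batch independently from an acquisition density makes Bayesian Optimization (BO) easy to parallelize. The sampler, however, sees only one-point marginals and cannot tell which candidates are redundant. We determine what this costs. For a domain of $K$ points, we prove that Boltzmann sampling of Log Expected Improvement, at constant temperature and with a suitably raised incumbent, keeps the standard sequential Bayesian regret guarantees at every batch size $B$. The extra regret is $B$ times logarithmic factors, whatever the complexity of the surrogate, which need not be Gaussian. For surrogates with information ratio $\Gamma$, a thinned version has regret $O(\sqrt{\Gamma N\log K}+B+B\log K/\log(2+B/\Gamma))$ after $N$ evaluations. A lower bound for all algorithms that use only marginals shows that the last term is unavoidable for large batches. Such algorithms need $\Theta(\log K/\log B)$ rounds on problems that the joint posterior solves in $O(1)$ rounds.

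## 1 Introduction

When a simulator or a laboratory can run hundreds of evaluations at once, the cost of BO is largely the number of rounds. One would like $T$ rounds of $B$ evaluations to be as useful as $N=BT$ sequential evaluations, even when $T$ is small.

Existing guarantees obtain batch diversity from the dependence between function values. Batch UCB [1] and the randomized Kriging believer [2] condition on pending queries, and Thompson Sampling (TS) [3, 4] draws whole trajectories. Their cumulative regret bounds lose a factor that grows with $B$, unless an exploration phase is added. Takeno and Iwazaki [5] recently made this loss additive for TS. For Matérn-$\nu$ kernels in dimension $d$, their additive term is $\tilde O(B^{1+d/(2\nu)})$, so the bound needs polynomially many rounds. Elimination methods need very few rounds [6, 7], but build their designs from the features or the kernel.

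Another line of work samples from a density defined by a point-wise acquisition [8, 9, 10]. Bloor et al. [11] develop this into B3O, a large-batch method intended for any surrogate. Their strongest variant on two of three synthetic benchmarks uses Log Expected Improvement (LogEI) at constant temperature. Their theorem concerns a Gaussian process (GP), the UCB acquisition, a growing inverse temperature and $B=1$. They leave $B>1$ open.

There is reason to doubt that marginals suffice. A million copies of one candidate have the same marginals as a million independent candidates, and Wen et al. [12] give decision problems where marginal predictions of outcomes are inadequate. Positive results include a sequential $\tilde O(\sqrt{KN})$ regret bound [13] and marginal approximations to the probability of being optimal [14]. Neither addresses the regret of large batches on a large, correlated domain.

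We show that marginals suffice, and we identify their price. Our contributions:

1. **Method:** Level-B3O is B3O with LogEI, a constant temperature and a new incumbent computed from marginals. We show that the usual incumbent can cause linear regret.
2. **Upper bounds:** The regret is at most a constant times the sum of the *fully sequential* posterior widths, plus $\tilde O(B)$ (Theorem 1). Under an information-ratio condition we obtain a sharp bound (Theorem 2).
3. **Lower bound:** Every algorithm that sees the surrogate only through marginals can be forced to waste $\Omega(\log K/\log B)$ rounds (Theorem 3). This matches Theorem 2.

| Method | Surrogate | Access needed | Cost of batching |
|---|---|---|---|
| B3O-UCB [11] | GP | marginals | not analyzed |
| Scalable TS [4] | GP | trajectories | multiplicative |
| Batch TS [5] | GP | trajectories | $+\tilde O(B^{1+d/(2\nu)})$ for Matérn |
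| Elimination [6, 7] | linear, GP | features, kernel | $+\tilde O(B)$ |
| **Level-B3O** | **general** | **marginals** | $+\tilde O(B)$ |

*Table 1: Cumulative regret guarantees. The first four rows concern a fixed objective. Ours averages over the prior.*

## 2 Problem Formulation

The objective $f:\mathcal X\to\mathbb R$ is drawn from a prior, and $\mathcal X$ has $K\ge2$ points. In round $t=1,\dots,T$, the algorithm chooses $x_{t,1},\dots,x_{t,B}$ and then observes $y_{t,b}=f(x_{t,b})+\epsilon_{t,b}$. The noise is i.i.d., independent of $f$, and centered with variance $\sigma^2$. The surrogate is the exact posterior.

Write $\mathbb E_t$ for expectation given the data before round $t$. Put $\mu_t(x)=\mathbb E_tf(x)$, $\hat x_t\in\arg\max\mu_t$ and $f^*=\max f$. The cumulative and simple regrets are
$$R(T,B)=\mathbb E\sum_{t,b}\big(f^*-f(x_{t,b})\big),\qquad S(T,B)=\mathbb E\big[f^*-f(\hat x_{T+1})\big].$$

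**Assumption 1.** Under the prior and every posterior, each $f(x)$ is 1-sub-Gaussian about its mean.

This holds for every prior with $|f|\le1$, and for every GP with $k(x,x)\le1$ and Gaussian noise.

Throughout, $N=BT$ and $L=2+\log K$. Constants $c,C>0$ depend only on the inverse temperature $\lambda$ and on $\sigma$. The bounds depend on $K$ logarithmically, so continuous and mixed spaces can be discretized. For example, if $f$ on $[0,1]^d$ has an integrable Lipschitz constant, a grid of mesh $1/T$ adds $O(B)$ regret and has $\log K=d\log(T+1)$.

## 3 Bayesian Optimization Background

### 3.1 Probabilistic Models

Sequential analyses measure the difficulty of a surrogate in two standard ways.

**Posterior widths.** For $\tau>0$, the width of a posterior $P$ with mean $\mu_P$ at $x$ is
$$W_P(x)=\inf\{w\ge0:\ \mathbb E_P(f(x)-\mu_P(x)-w)_+<\tau\}.\tag{1}$$
Sums of widths along a sequential run are controlled by the maximum information gain $\gamma_N=\max_{x_1,\dots,x_N}\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ for GPs [15], and by the eluder dimension for general classes [16].

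**Information ratio.** Let $P^{x}$ be the law of an observation at $x$ when $f\sim P$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Assumption 2.** The prior is carried by a set $\mathcal F\subseteq[-1,1]^{\mathcal X}$. There is $\Gamma\ge1$ such that, for all distributions $P,(Q_x)_{x\in\mathcal X}$ on $\mathcal F$ and $q$ on $\mathcal X$,
$$\Big(\sum_xq(x)\big[\mu_{Q_x}(x)-\mu_P(x)\big]\Big)_+^2\le\Gamma\Big(\frac1N+\sum_{x,x'}q(x)q(x')H^2(Q_x^{x'},P^{x'})\Big).$$

This condition concerns a single evaluation. Take $q$ to be the law of the maximizer and $Q_x$ the law of $f$ given that $x$ is the maximizer. The condition then bounds the information ratio of TS [17], in Hellinger form as in [18]. We require it for all choices of $q$ and $Q_x$.

**Proposition 1.** A set $\mathcal F\subseteq[-1,1]^{\mathcal X}$ satisfies the inequality in Assumption 2 with:

1. $\Gamma=4(1+\sigma^2)r$, if $\mathcal F$ lies in a linear space of dimension $r$;
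2. $\Gamma=C(1+\gamma_N)$, if $\mathcal F$ lies in the unit ball of an RKHS with $k(x,x)\le1$;
3. $\Gamma=C(n+N\varepsilon^2)$, if $\mathcal X$ splits into $n$ cells on each of which every $f\in\mathcal F$ varies by at most $\varepsilon$.

The prior on $\mathcal F$ is arbitrary. The first case includes finite ensembles, and the third includes Bayesian neural networks with bounded Lipschitz constants.

### 3.2 Acquisition Functions

For an incumbent $\eta$, the expected improvement and the expected deficit are
$$I_t(x;\eta)=\mathbb E_t(f(x)-\eta)_+,\qquad D_t(x;\eta)=\mathbb E_t(\eta-f(x))_+=I_t(x;\eta)+\eta-\mu_t(x).$$
LogEI [19] is $\log I_t$. For fixed $\eta$, both $I_t$ and $D_t$ are nonnegative martingales. We omit $\eta$ when it is the current incumbent.

### 3.3 Batch Bayesian Optimization from Marginals

A *marginal algorithm* is not given the prior. Before each round, and before its final recommendation, it receives the data and the posterior law of $f(x)$ for each $x$ separately. It may remember earlier marginals, coordinate its batch in any way and use unlimited computation. It cannot request covariances, trajectories or posteriors conditioned on invented data.

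## 4 Boltzmann Distribution

**Constant temperature.** With LogEI and a fixed $\lambda\in(0,1]$, the B3O distribution is
$$p_t(x)=\frac{I_t(x)^\lambda}{\sum_{x'}I_t(x')^\lambda}.\tag{2}$$

**The incumbent.** Marginals give a lower and an upper bound on $\mathbb E_tf^*$:
$$\ell_t=\max_x\mu_t(x),\qquad u_t=\min_{\kappa\in\mathbb R}\Big\{\kappa+2\sum_xI_t(x;\kappa)\Big\},\qquad G_t=u_t-\ell_t.$$
Apart from the factor 2, $u_t$ is the bound of Lai and Robbins [20]. *Level-B3O* works in epochs, the first starting at $t=1$.

1. An epoch starting in round $s$ has *width* $G=G_s$ and incumbent $\eta=(\ell_s+u_s)/2$. Put $\rho=G/4$.
2. If $G>1/T$, the epoch is *active*, and each of its batches consists of $B$ independent draws from (2). Otherwise every query in round $t$ is $\hat x_t$.
3. The next epoch starts in the first round $t$ with $|\ell_t-\ell_s|>\rho$ or $|u_t-u_s|>\rho$.

Targets above the best known value are classical in BO [21]. Placing a target inside a bracket is borrowed from level methods in convex optimization [22].

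**Thinning.** For $\lambda<1$, put $\beta=(1-\lambda)/2$. *Thinned Level-B3O* independently keeps each draw $x$ with probability
$$\frac{\rho}{D_t(x)^{1-\beta}\sum_{x'}p_t(x')D_t(x')^\beta},\tag{3}$$
and otherwise replaces it by $\hat x_t$. This is at most one because $D_t\ge\rho$ during an epoch. The step is a form of inverse-gap weighting [23].

**Properties.** Both versions are marginal algorithms with i.i.d. batches. Neither uses a confidence parameter, a temperature schedule, or knowledge of $\Gamma$ or $\gamma_N$.

## 5 Regret Analysis

The bounds in this section hold for all $B$ and $T$. Proofs are in Appendix A.

**Proof outline.** We reveal a batch one observation at a time. Expected improvement is a martingale, so for $\lambda<1$ the normalizer of (2) is a supermartingale. If earlier observations in the batch often make a later draw redundant, the normalizer must fall in expectation. Redundancy therefore produces progress. The normalizer can fall only by a factor $O(K)$ before the bracket moves, and each scale of the bracket has $O(1)$ epochs on average. For the sharp bound we use the potential $\sum_xI_t^\lambda D_t^\beta$, which one large batch shrinks by a power of $B$.

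Related ideas are the supermartingale view of acquisition functions [24], roots of likelihood ratios in posterior consistency [25], and decoupling under optimistically tilted posteriors [26].

Set $\tau=(KT^2)^{-2/\lambda}$ and $\zeta=\sqrt{2\log(1/\tau)}$, so that $\zeta\le C\sqrt{\log(KT)}$. Let $\Lambda=L\log(LT)$ if $\lambda<1$, and $\Lambda=L^2\log(LT)$ if $\lambda=1$. Let $W_{t,b}$ be the width (1) at $x_{t,b}$ given all earlier observations, *including the first $b-1$ of the same batch*. The algorithm does not see this posterior.

**Theorem 1.** Under Assumption 1, for every $\lambda\in(0,1]$, Level-B3O satisfies
$$R(T,B)\le4\,\mathbb E\sum_{t,b}W_{t,b}+CB\zeta\Lambda.$$

The first term is the quantity that sequential analyses bound. The second does not depend on the prior.

**Corollary 1.** (a) For a GP prior with any kernel satisfying $k(x,x)\le1$, and Gaussian noise,
$$R(T,B)\le C\sqrt{N\gamma_N\log(KT)}+CB\zeta\Lambda.$$
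(b) Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be finite, with eluder dimension $d_E$ at scale $1/N$. For any prior on $\mathcal F$ and $\sigma$-sub-Gaussian noise,
$$R(T,B)\le C\sqrt{Nd_E\log(|\mathcal F|KT)}+CB\zeta\Lambda.$$

Neither $\gamma_N$ nor $d_E$ multiplies $B$. For large batches, these bounds become informative after polylogarithmically many rounds.

**Theorem 2.** Let Assumption 2 hold, let $\lambda\in(0,1)$, and put
$$\mathcal R=\sqrt{\Gamma NL}+B+\frac{BL}{\log(2+B/\Gamma)}.$$
Level-B3O, with or without thinning, has $S(T,B)\le C\mathcal R/N$. With thinning it also has $R(T,B)\le C\mathcal R$.

The first term of $\mathcal R$ has the order of the information-theoretic bound for *sequential* TS [17]. The simple regret bound also tolerates an inexact sampler. If the batches are i.i.d. from any law $\pi_t\ge p_t/M$, it holds with $M\Gamma$ in place of $\Gamma$.

## 6 Lower Bounds

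### 6.1 The Price of Marginals

**Theorem 3.** Let $2\le r\le B$, $K\ge B^2$ and
$$J=\min\Big\{r,\ 1+\Big\lfloor\frac{\log K}{2\log B}\Big\rfloor\Big\}.$$
For every marginal algorithm and every noise law, there is a prior on $\{0,1\}^{\mathcal X}$, carried by a linear space of dimension at most $r$, for which
$$R(T,B)\ge\tfrac14B\min\{T,\lfloor J/2\rfloor\}.$$
If $T+1\le J/2$, there is also such a prior for which the algorithm's recommendation has simple regret at least $1/4$.

**Corollary 2.** Consider standard Gaussian noise and all priors on $[-1,1]^{\mathcal X}$ carried by some linear space of dimension $r\ge2$. Let $B\ge r^2$.

(a) If $B^2\le K\le B^r$, the least number of rounds in which a marginal algorithm can guarantee simple regret $1/8$ is
$$\Theta(\log K/\log B).$$

(b) If $K=2^r\ge B^2$, the best worst-case cumulative regret of a marginal algorithm is
$$\Theta\Big(\min\Big\{N,\ r\sqrt N+\frac{Br}{\log B}\Big\}\Big).$$

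Level-B3O attains (a), and its thinned version attains both.

An algorithm given the joint prior knows the linear space. Least squares on a G-optimal design [27, Ch. 21] then reaches simple regret $1/8$ with $O(r^2)$ evaluations, hence in $O(1)$ rounds. The rounds in (a) are therefore the price of marginals. Given only marginals, coordinating the batch improves on independent draws by at most a constant factor in this worst case.

### 6.2 The Usual Incumbent

**Proposition 2.** Run (2) with $\lambda\in(0,1]$ and the best posterior mean among evaluated points as incumbent (zero in round 1). If $K\ge12N^{3/2}+1$, there is a GP prior of rank two, with standard Gaussian noise, for which $R(T,B)\ge N/20$.

For $K$ polynomial in $N$, Level-B3O has regret $\tilde O(\sqrt N+B)$ on the same prior.

## 7 Conclusion and Future Work

Independent draws from a constant-temperature LogEI distribution retain sequential sample efficiency for general Bayesian surrogates. In the regime of Corollary 2, giving up the joint posterior costs $\Theta(\log K/\log B)$ rounds, and Boltzmann sampling pays no more.

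The results average over a correctly specified prior and assume exact marginals. They use a different incumbent from the experiments in [11], and the sharp cumulative bound uses thinning. We have not optimized constants, run experiments, or bounded the cost of sampling and computing the bracket. Guarantees for a fixed objective, and for the usual incumbent under particular stationary kernels, are natural next questions.

## Appendix A: Detailed Proofs

Assumption 1 gives, for every posterior $P$ and $w\ge0$,
$$\mathbb E_P\big(\pm(f(x)-\mu_P(x))-w\big)_+\le\int_w^\infty e^{-v^2/2}\,dv\le2e^{-w^2/2}.\tag{4}$$

A subscript $t,b$ on $\mathbb E,P,\mu,I,D$ denotes conditioning also on the first $b$ queries and observations of round $t$. When studying an epoch we hold its incumbent fixed, including after its last batch. Thus $I_{t,0}=I_t$ and $I_{t,B}=I_{t+1}$. Given the earlier rounds, $x_{t,b+1}$ is independent of $f$ and of the first $b$ queries and observations.

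### A.1 Auxiliary Lemmas

**Lemma 1.** We have $\ell_t\le\mathbb E_tf^*\le u_t$ and $G_t\le4+\sqrt{2\log K}$. The processes $u_t$ and $-\ell_t$ are supermartingales. In every round $t$ of an epoch, $\eta-\ell_t$ and $u_t-\eta$ lie in $[\rho,3\rho]$, and for all $x$,
$$D_t(x)\ge\eta-\mu_t(x)\ge\rho,\qquad I_t(x)\le9\rho,\qquad\sum_{x'}I_t(x')\ge\rho/2.$$

*Proof.* The first claim follows from $f(x)\le f^*\le\kappa+\sum_{x'}(f(x')-\kappa)_+$. For the second, take $\kappa=\ell_t+\sqrt{2\log K}$ and use (4). Both $u_t$ and $-\ell_t$ are infima of martingales.

The two distances start at $2\rho$ and move by at most $\rho$ within the epoch. This gives the bound on $D_t$, and $u_t\le\eta+2\sum I_t$ gives the bound on the sum.

Finally, let $\kappa$ attain $u_t$ and put $\Sigma=\sum_xI_t(x;\kappa)$. Then $u_t=\kappa+2\Sigma$ and $\ell_t\le\kappa+\Sigma$, so $\Sigma\le G_t\le6\rho$. Hence $I_t(x)\le(\kappa-\eta)_++\Sigma\le9\rho$. ∎

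**Lemma 2.** For every $w>0$, the expected number of epochs with width in $(w/2,w]$ is at most a universal constant.

*Proof.* Call these $w$-epochs. Condition on the data at the start $s$ of one of them, and let $\kappa$ attain $u_s$. For $t\ge s$ define
$$Y^1_t=\sum_xI_t(x;\kappa),\qquad Y^2_t=\kappa+Y^1_t-\ell_t,\qquad Y^3_t=G_t.$$
These are nonnegative supermartingales, and $Y^1_s+Y^2_s=Y^3_s\le w$. By Ville's inequality, all three stay below $12w$ with probability at least $3/4$.

Across a completed $w$-epoch, $\ell$ or $u$ moves by more than $w/8$. Since $\ell=\kappa+Y^1-Y^2$ and $u=\ell+Y^3$, some $Y^i$ moves by more than $w/24$.

Let $\psi(y)=1-e^{-y/w}$ and $\chi(v)=e^{-v}-1+v\ge0$. Then
$$\psi(y)-\psi(y')=\psi'(y)(y-y')+e^{-y/w}\chi\big((y'-y)/w\big).$$
Apply this to the values of $Y^i$ at the start and end of each $w$-epoch from $s$ onwards, stopping all times at the horizon. By optional stopping, the first term on the right has nonnegative mean. Also, $\psi(Y^i_t)$ is a supermartingale in $[0,1]$, so the left sides sum to at most 1 in expectation. Thus the last terms, summed over these epochs and over $i$, have expectation at most 3.

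When all $Y^i$ stay below $12w$, each completed $w$-epoch contributes at least $c_0=e^{-12}\chi(1/24)$ to that sum. Let $j_0=\lceil12/c_0\rceil$. By Markov's inequality, $j_0$ such epochs are completed with probability at most $1/4+1/4$. Repeating the argument at every $j_0$-th $w$-epoch shows that more than $jj_0$ of them start with probability at most $2^{-j}$. The expected number is at most $2j_0$. ∎

**Lemma 3.** Condition on the start $s$ of an epoch. Let $V_t$ be a nonnegative supermartingale with $V_t\ge v>0$ in all rounds of the epoch. Put $\delta_t=1-\mathbb E_tV_{t+1}/V_t$. Sums below run over the rounds of the epoch.

(a) For every concave, increasing, differentiable $\varphi$ on $[0,\infty)$,
$$\mathbb E_s\sum_t\delta_tV_t\varphi'(V_t)\le\varphi(V_s)-\varphi(0).$$
In particular, $\mathbb E_s\sum_t\delta_t\le2\log(1+V_s/v)$.

(b) If $1-\delta_t\le e^{-g}$ throughout the epoch, with $g>0$, its expected length is at most $1+(1+\log(V_s/v))/g$.

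*Proof.* Concavity gives $\mathbb E_t\varphi(V_{t+1})\le\varphi(V_t)-\delta_tV_t\varphi'(V_t)$, which telescopes. For the special case take $\varphi(V)=\log(v+V)$.

In (b), induction gives $\mathbb E_s[V_{s+j}\mathbf 1\{\text{length}>j\}]\le e^{-gj}V_s$. So the length exceeds $j$ with probability at most $\min\{1,e^{-gj}V_s/v\}$. Sum over $j\ge0$. ∎

**Lemma 4.** Let $\xi,\xi'\ge0$ have mean one. If $\beta\ge0$ and $0<m\le\min\{\alpha,1-\alpha-\beta\}$, then
$$1-\mathbb E[\xi^\alpha\xi'^\beta]\ge m\,\mathbb E(1-\sqrt\xi)^2\ge\frac m4\,\mathbb P(\xi<1/4).$$

*Proof.* The weighted AM–GM inequality gives
$$\xi^\alpha\xi'^\beta\le(\alpha-m)\xi+2m\sqrt\xi+\beta\xi'+(1-\alpha-\beta-m).$$
Take expectations and use $\mathbb E(1-\sqrt\xi)^2=2-2\mathbb E\sqrt\xi$. ∎

### A.2 Proof of Theorem 1

A query in an inactive epoch has conditional regret at most $G_t\le3/(2T)$. These queries contribute at most $3B/2$ in total.

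Fix a round $t$ of an active epoch and put $\Delta(x)=\eta-\mu_t(x)$. By Lemma 1,
$$\mathbb E_t[f^*-f(x_{t,b})]\le\sum_xp_t(x)\big(3\rho+\Delta(x)\big)\le4\sum_xp_t(x)\Delta(x).\tag{5}$$

**Redundant draws.** Let $\alpha=\lambda$ if $\lambda<1$, and $\alpha=1-1/L$ if $\lambda=1$. Put
$$m=\min\{\alpha,1-\alpha\},\qquad Z_{t,b}=\sum_xI_{t,b}(x)^\alpha,\qquad Z_t=Z_{t,0},\qquad\delta_t=1-\mathbb E_tZ_{t,B}/Z_t.$$
In both cases $p_t\le eI_t^\alpha/Z_t$. For $\lambda=1$ this follows from $p_t^\alpha\ge p_t$ and $\sum p_t^\alpha\le K^{1-\alpha}\le e$.

Let $F_b(x)$ be the event $I_{t,b-1}(x)<I_t(x)/4$. Apply Lemma 4 with $\beta=0$ to $I_{t,b-1}(x)/I_t(x)$, for each $x$ with $I_t(x)>0$. Since $Z_{t,b}$ is a supermartingale in $b$,
$$\sum_xp_t(x)\mathbb P_t(F_b(x))\le\frac{4e}m\Big(1-\frac{\mathbb E_tZ_{t,b-1}}{Z_t}\Big)\le\frac{4e\,\delta_t}m.\tag{6}$$

**Points with $I_t(x)<4\tau$.** By (4), $I_t(x)\le2e^{-\Delta(x)^2/2}$. For these points,
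$$I_t(x)^\lambda\Delta(x)\le(8\tau)^{\lambda/2}\Delta(x)e^{-\lambda\Delta(x)^2/4}\le\frac{3}{\sqrt\lambda\,KT^2}.$$
Lemma 1 gives $\sum I_t^\lambda\ge(\rho/2)^\lambda\ge1/(8T)$. So these points contribute at most $C/T$ to $\sum p_t\Delta$.

**Points with $I_t(x)\ge4\tau$.** Here (4) gives $\Delta(x)\le\zeta$. Write $\Delta(x)=\mathbb E_t[\eta-\mu_{t,b-1}(x)]$ and split according to $F_b(x)$.

Outside $F_b(x)$ we have $I_{t,b-1}(x)\ge\tau$, so $\eta-\mu_{t,b-1}(x)\le W_{P_{t,b-1}}(x)$ by (1). Since $x_{t,b}\sim p_t$ is independent of this posterior, these parts contribute at most $\mathbb E_tW_{t,b}$.

On $F_b(x)$, the tower property and (4) give
$$\begin{aligned}\mathbb E_t[(\eta-\mu_{t,b-1}(x))\mathbf 1_{F_b(x)}]&=\mathbb E_t[(\eta-f(x))\mathbf 1_{F_b(x)}]\\&\le2\zeta\,\mathbb P_t(F_b(x))+\mathbb E_t(\mu_t(x)-f(x)-\zeta)_+\\&\le2\zeta\,\mathbb P_t(F_b(x))+2\tau.\end{aligned}$$
Combining these bounds with (5), (6) and $\tau\le1/T$,
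$$\mathbb E_t[f^*-f(x_{t,b})]\le4\,\mathbb E_tW_{t,b}+\frac{32e\,\zeta\delta_t}m+\frac CT.\tag{7}$$

**Summation.** Within an epoch, Lemma 1 gives $(\rho/2)^\alpha\le Z_t\le K(9\rho)^\alpha$. By Lemma 3(a), the conditional mean of $\sum\delta_t$ over the epoch is at most $2\log(1+18K)$.

Active widths lie in $(1/T,\,4+\sqrt{2\log K}]$, which is covered by $O(\log(LT))$ dyadic intervals. Lemma 2 therefore gives $\mathbb E\sum\delta_t\le CL\log(LT)$ over all active rounds. Now sum (7) over $t$ and $b$, noting that $1/m=L$ when $\lambda=1$. ∎

### A.3 Proof of Corollary 1

(a) If $f(x)$ has Gaussian posterior standard deviation $s\le1$, then $\mathbb E_P(f(x)-\mu_P(x)-\zeta s)_+\le se^{-\zeta^2/2}/\sqrt{2\pi}<\tau$. So its width is at most $\zeta s$. Along any sequence of $N$ points, the sequential posterior variances sum to at most $2\gamma_N/\log(1+\sigma^{-2})$ [15]. Apply Cauchy–Schwarz.

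(b) Number the evaluations $n=1,\dots,N$. We use the following result of [16], valid for any adaptive queries and any $\delta\in(0,1)$. There are sets $\mathcal F_n\subseteq\mathcal F$, determined by the first $n-1$ evaluations, that contain $f$ with probability at least $1-\delta$. Their widths $w_n=\max_{g,g'\in\mathcal F_n}(g(x_n)-g'(x_n))$ satisfy
$$\sum_nw_n\le C\Big(1+d_E+\sqrt{Nd_E\log(2|\mathcal F|/\delta)}\Big).$$
Since also $\sum w_n\le2N$, the term $d_E$ can be absorbed into the square root.

Take $\delta=\tau^2$, and let $e_n$ be the posterior probability that $f\notin\mathcal F_n$. Suppose $e_n<\tau/2$. At $x_n$, the expected improvement over $\max_{g\in\mathcal F_n}g(x_n)$ is then below $\tau$, and the posterior mean is at least $\min_{g\in\mathcal F_n}g(x_n)-\tau$. So the width (1) is at most $w_n+\tau$.

The other case has probability at most $2\tau$, and the width is always at most 2. Hence $\mathbb E\sum W_{t,b}\le\mathbb E\sum w_n+5N\tau$, where $N\tau\le B$. ∎

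### A.4 Proof of Theorem 2

Here $\beta=(1-\lambda)/2$ and $m=\min\{\lambda,\beta\}$. Since $|f|\le1$, we have $-1\le\ell_t\le u_t\le1$, so $\rho\le1/2$ and $D_t\le2$. In an active epoch define
$$\Omega_{t,b}=\sum_xI_{t,b}(x)^\lambda D_{t,b}(x)^\beta,\qquad\Omega_t=\Omega_{t,0},\qquad\delta_t=1-\frac{\mathbb E_t\Omega_{t,B}}{\Omega_t},$$
$$\tilde p(x)=\frac{I_t(x)^\lambda D_t(x)^\beta}{\Omega_t},\qquad z=\frac{B\rho^2}\Gamma.$$
The product of $p_t(x)$ and (3) equals $\rho\tilde p(x)/D_t(x)$. So in both versions of the algorithm, the batch is i.i.d. from a law
$$\pi\ge\rho\,\tilde p/D_t.\tag{8}$$

**Lemma 5 (contraction in one batch).** Suppose $\rho^2\ge32\Gamma/N$.

(a) If $a\ge1$ and $\tilde p\{x:D_t(x)\ge a\rho\}\ge1/2$, then $\delta_t\ge c\min\{1,az\}$.

(b) There is $z_0\ge3$, depending only on $\lambda$, such that $1-\delta_t\le z^{-m/12}$ whenever $z\ge z_0$.

*Proof.* **One observation.** Fix $0\le b<B$. For $x$ with $I_{t,b}(x)>0$, let $Q_x$ have density $(f(x)-\eta)_+/I_{t,b}(x)$ with respect to $P_{t,b}$. By Jensen's inequality,
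$$\mu_{Q_x}(x)=\eta+\frac{\mathbb E_{t,b}(f(x)-\eta)_+^2}{I_{t,b}(x)}\ge\eta+I_{t,b}(x)=\mu_{t,b}(x)+D_{t,b}(x).$$
If the next query is $x'$, Bayes' rule shows that $I_{t,b+1}(x)/I_{t,b}(x)$ is the likelihood ratio $dQ_x^{x'}/dP_{t,b}^{x'}$ at the new observation. Therefore
$$h_b(x):=\mathbb E_{t,b}\Big(1-\sqrt{I_{t,b+1}(x)/I_{t,b}(x)}\Big)^2=\sum_{x'}\pi(x')H^2(Q_x^{x'},P_{t,b}^{x'}).$$
Let $0\le q\le\pi$ be weights supported where $I_{t,b}>0$. Assumption 2, applied to $q/\|q\|_1$, gives
$$\Big(\sum_xq(x)D_{t,b}(x)\Big)^2\le\Gamma\Big(\frac{\|q\|_1^2}N+\sum_xq(x)h_b(x)\Big).\tag{9}$$
Next apply Lemma 4 to each nonzero term of $\Omega_{t,b}$. Zero terms remain zero, so
$$\Omega_{t,b}-\mathbb E_{t,b}\Omega_{t,b+1}\ge m\sum_xI_{t,b}(x)^\lambda D_{t,b}(x)^\beta h_b(x).\tag{10}$$

**The whole batch.** On the support of $\tilde p$, put $\xi_b=I_{t,b}/I_t$ and $\xi'_b=D_{t,b}/D_t$. Fix $a\ge1$ and $\theta\in(0,1)$ with $\theta^2\rho^2\ge2\Gamma/N$. Let
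$$A_b=\{x:\ \xi_b(x)\ge\theta,\ \xi'_b(x)\ge\theta,\ D_t(x)\ge a\rho\}.$$
By (8), we may take $q=\rho\tilde p\mathbf 1_{A_b}/D_t$ in (9). This choice satisfies $q\le\tilde p\mathbf 1_{A_b}/a$ and $\sum qD_{t,b}\ge\theta\rho\,\tilde p(A_b)$. The term with $1/N$ in (9) is thus at most $\frac12\theta^2\rho^2\tilde p(A_b)^2$. On $A_b$ we also have $I_{t,b}^\lambda D_{t,b}^\beta\ge\theta\,\Omega_t\tilde p$. Hence (9) and (10) give
$$\frac{\theta^2\rho^2}2\tilde p(A_b)^2\le\frac\Gamma a\sum_{x\in A_b}\tilde p(x)h_b(x)\le\frac{\Gamma}{am\theta}\cdot\frac{\Omega_{t,b}-\mathbb E_{t,b}\Omega_{t,b+1}}{\Omega_t}.$$
Take expectations and sum over $b$. By Jensen's inequality, some $b<B$ satisfies
$$\big(\mathbb E_t\tilde p(A_b)\big)^2\le\frac{2\delta_t}{am\theta^3z}.\tag{11}$$
For this $b$, the supermartingale property gives
$$1-\delta_t\le\mathbb E_t\sum_x\tilde p(x)\,\xi_b(x)^\lambda\xi'_b(x)^\beta.\tag{12}$$

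**Part (a).** Take $\theta=1/4$. By (12) and Lemma 4, each of $\mathbb E_t\tilde p\{\xi_b<1/4\}$ and $\mathbb E_t\tilde p\{\xi'_b<1/4\}$ is at most $4\delta_t/m$. So either $\delta_t\ge m/32$ or $\mathbb E_t\tilde p(A_b)\ge1/4$. In the second case, (11) gives $\delta_t\ge amz/2048$.

**Part (b).** Take $a=1$ and $\theta=z^{-1/6}$, with $z\ge3$. This is allowed because $\theta^2\rho^2=z^{2/3}\Gamma/B\ge2\Gamma/N$. Then (11) gives $\mathbb E_t\tilde p(A_b)\le Cz^{-1/4}$.

Since $D_t\ge\rho$ everywhere, the sets $\{\xi_b<\theta\}$, $\{\xi'_b<\theta\}$ and $A_b$ cover the support of $\tilde p$. In (12), use Jensen's inequality on the first two. On the third use Hölder's inequality with weights $\lambda,\beta,\beta$, which sum to one. As $\xi_b$ and $\xi_b'$ have mean one,
$$1-\delta_t\le\theta^\lambda+\theta^\beta+\big(\mathbb E_t\tilde p(A_b)\big)^\beta\le Cz^{-m/6}.$$
This is at most $z^{-m/12}$ for large $z$. ∎

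**Lemma 6.** An active epoch with $\rho^2\ge32\Gamma/N$ has conditional expected length at most
$$C\Big(\log\frac1\rho+\frac L{\log(1+z)}\Big).$$

*Proof.* Put $v=(\rho/2)^\lambda\rho^\beta$. Throughout the epoch, Lemma 1 gives
$$v\le\Omega_t\le K(9\rho)^\lambda2^\beta\le36Kv/\rho.$$
For $z\ge z_0$, the claim follows from Lemmas 5(b) and 3(b).

Let $z<z_0$. Put $\Omega^\circ=2K(9\rho)^\lambda\rho^\beta$ and $a_t=\max\{1,\Omega_t/\Omega^\circ\}$. If $a_t>1$, the points with $D_t<a_t\rho$ contribute at most $K(9\rho)^\lambda(a_t\rho)^\beta\le\Omega_t/2$ to $\Omega_t$. If $a_t=1$, there are no such points. Lemma 5(a) therefore shows that in every round of the epoch,
$$c\le\delta_t+\frac{\delta_t}{a_tz}.\tag{13}$$

Lemma 3(a) gives $\mathbb E_s\sum\delta_t\le2\log(1+36K/\rho)$. Apply it again with
$$\varphi(V)=\log\frac{v+V}{\Omega^\circ+V}.$$
Because $2v\le\Omega^\circ\le36Kv$, this function is increasing and concave, its range has length at most $\log(36K)$, and
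$$\Omega_t\varphi'(\Omega_t)=\frac{\Omega_t}{v+\Omega_t}\cdot\frac{\Omega^\circ-v}{\Omega^\circ+\Omega_t}\ge\frac1{8a_t}.$$
So $\mathbb E_s\sum\delta_t/a_t\le8\log(36K)$. Summing (13) bounds the expected length by $C(\log(1/\rho)+L+L/z)$. This implies the claim, since $\log(1+z)\le z<z_0$. ∎

**Summing over scales.** Let $G_{(t)}$ be the width of the epoch containing round $t$. Put
$$w_0=\max\{1/T,\ 24\sqrt{\Gamma L/N}\},\qquad y=B/\Gamma.$$
Lemma 6 applies to every epoch wider than $w_0$. Group these widths into intervals $(w/2,w]$, where $w=2^jw_0<4$ and $j\ge1$. Lemmas 2 and 6 give
$$\mathbb E\sum_tG_{(t)}\le Tw_0+C\sum_ww\log\frac8w+CL\sum_w\frac{w}{\log(1+yw^2)}.$$
The first sum over $w$ is $O(1)$. In the second, the terms with $yw^2\le1$ total $O(1/(yw_0))$. Other terms exist only if $y>1/16$. Splitting them at $w=y^{-1/4}$ bounds their total by
$$Cy^{-1/4}+\frac C{\log(1+\sqrt y)}\le\frac{C}{\log(2+y)}.$$
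Consequently
$$B\,\mathbb E\sum_tG_{(t)}\le Nw_0+C\Big(B+\frac{\Gamma L}{w_0}+\frac{BL}{\log(2+B/\Gamma)}\Big)\le C\mathcal R.\tag{14}$$

**Simple regret.** Since $\mathbb E\ell_t$ is nondecreasing and $G_t\le\frac32G_{(t)}$,
$$S(T,B)=\mathbb E[f^*-\ell_{T+1}]\le\frac1T\sum_t\mathbb E[f^*-\ell_t]\le\frac3{2T}\mathbb E\sum_tG_{(t)}\le\frac{C\mathcal R}N.$$
For a sampler with $\pi\ge p_t/M$, apply (9) to $q/M$. This yields (9) for $q$ with $M\Gamma$ in place of $\Gamma$, and the rest is unchanged.

**Cumulative regret.** With thinning, $x$ is drawn and kept with probability $\rho\tilde p(x)/D_t(x)$. Since $\ell_t-\mu_t(x)\le D_t(x)$, each query has conditional regret at most
$$G_t+\sum_x\frac{\rho\tilde p(x)}{D_t(x)}\big(\ell_t-\mu_t(x)\big)\le G_t+\rho\le2G_{(t)}.$$
The bound $2G_{(t)}$ also holds in inactive epochs. Now apply (14). ∎

### A.5 Proof of Theorem 3

Choose nested sets $\mathcal X=V_1\supset V_2\supset\dots\supset V_J$. For $j\ge2$, let $V_j$ be a uniformly random subset of $V_{j-1}$ of size $B^{2(J-j)}$. The definition of $J$ gives $|V_{j+1}|/|V_j|\le B^{-2}$. Put $V_{J+1}=\emptyset$ and $U_j=V_j\setminus V_{j+1}$.

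Each choice of these sets defines a prior: $f=\mathbf 1_{U_{j^*}}$, with $j^*$ uniform on $\{1,\dots,J\}$. It is carried by a linear space of dimension $J\le r$. We average over the sets.

Let $E_t$ be the event that batch $i$ avoids $V_{i+1}$ for every $i\le t$. Fix $t\le J/2$. On $E_{t-1}$, all earlier queries lie in $U_1\cup\dots\cup U_{t-1}$. The indices $t,\dots,J$ then have equal likelihoods, so all points of $V_t$ have the same posterior marginal. Neither the observations nor the marginals depend on how $V_t$ is subdivided.

Condition on $j^*$, the noise and the algorithm's random seed. By induction, the event $E_{t-1}$ is determined by $V_1,\dots,V_t$, and on that event so is batch $t$. Given these sets, $V_{t+1}$ is still uniform in $V_t$. It meets the batch with probability at most $B\cdot B^{-2}$. Hence
$$\mathbb P(E_t\mid j^*)\ge1-t/B\ge1/2,\qquad\mathbb P(E_t,\ j^*>t)\ge1/4.$$
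On the last event, every query in the first $t$ batches has regret one. Take $t=\min\{T,\lfloor J/2\rfloor\}$ for cumulative regret. For simple regret, treat the recommendation as batch $T+1$. In each case some fixed choice of the sets does at least as badly as the average. ∎

### A.6 Proof of Corollary 2

Proposition 1 gives $\Gamma=8r\le8\sqrt B$. So $\log(2+B/\Gamma)\ge c\log B$ and $\Gamma/B\le C/\log B$. Both upper bounds follow from Theorem 2 and the trivial bound $R\le2N$.

In both parts $J\ge\log K/(2\log B)$. Theorem 3 gives the lower bound in (a), and the lower bound $c\min\{N,Br/\log B\}$ in (b).

For the remaining term, take $\mathcal X=\{\pm1\}^r$ and $f(x)=\langle x,\vartheta\rangle$, with $\vartheta$ uniform on $\{\pm N^{-1/2}\}^r$. Then $|f|\le1$ because $N\ge r^2$. Every sequential algorithm has Bayesian regret at least $cr\sqrt N$ for this prior [27, Theorem 24.1, whose proof averages over $\vartheta$]. The larger of the two lower bounds has the claimed order. ∎

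### A.7 Proof of Proposition 1

Put $g_x=\mu_{Q_x}-\mu_P$ and $\|g\|_q^2=\sum_xq(x)g(x)^2$. Observations have second moment at most $1+\sigma^2$. Factor $dQ-dP=(\sqrt{dQ}-\sqrt{dP})(\sqrt{dQ}+\sqrt{dP})$ and apply Cauchy–Schwarz to get
$$g_x(x')^2\le4(1+\sigma^2)H^2(Q_x^{x'},P^{x'}).$$
It remains to bound $A=\sum_xq(x)|g_x(x)|$ in terms of $E=\sum_xq(x)\|g_x\|_q^2$.

**Case 1.** Take an $L^2(q)$-orthonormal basis $e_i$ of the space restricted to the support of $q$. Then $|g_x(x)|\le\|g_x\|_q(\sum_ie_i(x)^2)^{1/2}$, so $A^2\le rE$.

**Case 2.** Let $\phi$ be the feature map, $\Sigma=\sum_xq(x)\phi(x)\phi(x)^\top$ and $d_q=\operatorname{tr}\Sigma(\Sigma+\mathbf I/N)^{-1}$. Each $g_x$ has RKHS norm at most 2. Cauchy–Schwarz in the norm defined by $\Sigma+\mathbf I/N$ gives $A^2\le d_q(E+4/N)$.

To bound $d_q$, draw $x_1,\dots,x_N$ independently from $q$ and put $\mathbf V_n=\mathbf I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top$. Operator convexity of the inverse gives $\mathbb E\mathbf V_{n-1}^{-1}\succeq(\mathbf I+N\Sigma)^{-1}$. Using $v\le2\log(1+v)$ on $[0,1]$,
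$$d_q\le\mathbb E\sum_n\phi(x_n)^\top\mathbf V_{n-1}^{-1}\phi(x_n)\le2\,\mathbb E\log\det\mathbf V_N\le C\gamma_N.$$

**Case 3.** Averaging over the cell $U(x)$ containing $x$ gives $|g_x(x)|\le2\varepsilon+\|g_x\|_q/\sqrt{q(U(x))}$. Since $\sum_xq(x)/q(U(x))\le n$, we get $A^2\le8\varepsilon^2+2nE$. ∎

### A.8 Proof of Proposition 2

Let $\vartheta_1,\vartheta_2$ be independent standard normals. Set $f(x_0)=\vartheta_2$ at one point $x_0$, and $f=\vartheta_1$ elsewhere.

Until $x_0$ is queried, the incumbent is $\eta=\mathbb E_t\vartheta_1$. Every $x\ne x_0$ then has $I_t(x)\ge(2\pi N)^{-1/2}$, whereas $I_t(x_0)\le(2\pi)^{-1/2}+|\eta|$. Thus
$$p_t(x_0)\le\frac{\sqrt N\,\big(1+\sqrt{2\pi}\,|\mathbb E_t\vartheta_1|\big)}{K-1}.$$
The right side has mean at most $3\sqrt N/(K-1)$. So $x_0$ is ever queried with probability at most $3N^{3/2}/(K-1)\le1/4$.

The variable $(\vartheta_2-\vartheta_1)_+$ has mean $1/\sqrt\pi$ and second moment 1. By Cauchy–Schwarz,
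$$R(T,B)\ge N\big(1/\sqrt\pi-1/2\big)\ge N/20.\qquad∎$$
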